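Claude

*Autonomous unpublished manuscript*

RH: LONG EDGES AND MISSING TAXA

# A short proof that long edges attract a taxon without data

*Abstract.*— When a taxon has no sequence data, all of its placements in a tree have the same likelihood, but they need not have the same posterior probability. Sanderson, McMahon, Stamatakis, Zwickl and Steel showed that, under the usual priors, the posterior probability of attachment to an edge converges to that edge's share of the total tree length. We give a short, elementary proof in three steps. First, given the rest of the tree, the attachment point is exactly uniform, at every sequence length. Second, the inequality of arithmetic and geometric means shows that the posterior concentrates on trees with nearly the correct site pattern probabilities. Third, Buneman's formula shows that such trees have the correct topology and nearly the correct edge lengths. The only probabilistic limit theorem needed is the law of large numbers. The argument also gives almost sure convergence, and it applies to every prior whose density is a positive function of total tree length.

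(Keywords: phylogenetics, missing data, terrace, posterior probability, edge length prior)

&nbsp;

Missing sequences can produce "terraces", sets of trees among which the likelihood score cannot choose (Sanderson et al. 2011). Bayesian inference may nevertheless prefer some of these trees to others. Sanderson et al. (2014, Theorem 4) quantified this in the basic case of one taxon with no data. For long sequences, each edge of the tree on the other taxa receives the missing taxon with posterior probability proportional to its length.

Their proof, the only one known to us, estimates a ratio of two marginal likelihoods. It localizes the integrals using neighborhoods that shrink at two different rates, and it controls the errors by a chi-square limit theorem, Pinsker's inequality, and a quantitative bound on tree metrics. To pass from ratios to probabilities it also invokes the consistency of Bayesian inference of topology, a result with a substantial proof of its own (Steel 2013).

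Here we condition on the rest of the tree before taking any limit. The edge length formula then holds exactly, and what remains is the posterior mean of a single bounded function. A crude estimate is enough to find the limit of that mean, and it handles topology and edge lengths together. We assume no consistency theorem.

## BACKGROUND

### *Definitions*

*Trees.*— Let $X$ be a set of at least three taxa, fix $x\in X$, and put $Y=X-\{x\}$. Trees are binary and unrooted (rooted priors are treated in the Discussion). From a tree $T$ on $X$ we obtain the *pruned tree* $T_{-x}$ on $Y$ by removing $x$ and its pendant edge, and merging the two adjacent edges into one whose length is their sum. We write $\theta=(S,l)$ for a tree $S$ on $Y$ with edge lengths $l$. Its total length is $L=\sum_e l(e)$, and $d(a,b)$ is the length of the path between $a$ and $b$. The *split* of an edge is the bipartition of $Y$ obtained by deleting that edge.

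*Data.*— Sites evolve independently under a stationary, irreducible, reversible Markov process on a finite set of two or more states, with rate matrix $Q$ and stationary distribution $\pi$. The probability of a site pattern $u$ on $Y$ depends only on the pruned tree $\theta$. We denote it by $p_\theta(u)$; it is continuous in $l$.

The data $D=(u_1,\dots,u_k)$ are $k$ sites generated on a fixed tree $T$, with the sequence of $x$ removed. The generating pruned tree is $\theta_0=(T_{-x},\lambda)$, and $p_0=p_{\theta_0}$. Its interior edges have positive length, so that it is resolved, and its total length is positive.

*Priors.*— Sanderson et al. (2014) take (i) a uniform prior on topologies on $X$, and (ii) independent exponential edge lengths with a common mean $\mu$. A tree of total length $y$ then has prior density proportional to $\exp(-y/\mu)$. We use only the following consequence.

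> $(*)$ The prior probability density of a tree on $X$ with total length $y$ is $g(y)$, for a positive function $g$ that is the same for all topologies.

We write $\Pi$ for prior probability, and $\Pi(\cdot\mid D)$ and $\mathbb E[\,\cdot\mid D]$ for posterior probability and expectation.

### *Properties of path lengths*

Two classical facts recover a tree from its site pattern probabilities. Both are proved at the end of the Appendix. First, there is a strictly decreasing function $\varphi$, depending only on $Q$, such that

$$
p_\theta(\text{leaves } a \text{ and } b \text{ have the same state})=\varphi(d(a,b)). \tag{1}
$$

Second, for a bipartition $A|B$ of $Y$, let $w_\theta(A|B)$ be the length of the edge of $S$ with split $A|B$, or $0$ if there is no such edge. Then, writing $z^+=\max(z,0)$,

$$
w_\theta(A|B)=\tfrac12\min_{a,a'\in A;\ b,b'\in B}\big[d(a,b)+d(a',b')-d(a,a')-d(b,b')\big]^+, \tag{2}
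$$

where $a=a'$ and $b=b'$ are allowed (Buneman 1971). The right side is the same continuous function of $d$ for every topology. We also use the elementary fact that two trees on $Y$ with the same splits are equal (Semple and Steel 2003, Theorem 3.1.4).

## RESULTS ON A TAXON WITHOUT DATA

### *1. The edge length formula is exact given the pruned tree*

Imagine sliding the attachment point of $x$ along the pruned tree. The likelihood does not change, because $x$ has no data. The prior density does not change, because the total length stays the same. The attachment point is therefore uniformly distributed.

**Proposition 1.** *Under $(*)$, the pruned tree $\theta=(S,l)$ has positive prior density wherever its edge lengths are positive, and for every edge $e$ of $S$,*

$$
\Pi(x\text{ attaches to }e\mid\theta,D)=l(e)/L .
$$

The proof is in the Appendix. It uses the standard coordinates of phylogenetic placement (Matsen et al. 2010; Dinh et al. 2018). The factor $l(e)$ also appears in Sanderson et al. (2014), in the density of a sum of two exponential lengths, which they evaluate at $\lambda$ after localizing their integrals.

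### *2. Concentration of the posterior follows from the inequality of the means*

We measure the fit of $\theta$ by the squared Hellinger distance

$$
H(\theta)=\tfrac12\sum_u\Big(\sqrt{p_\theta(u)}-\sqrt{p_0(u)}\Big)^2=1-\sum_u\sqrt{p_\theta(u)\,p_0(u)} .
$$

Let $f_k(u)$ be the proportion of sites in $D$ with pattern $u$, and let $M_k$ be the largest ratio $f_k(u)/p_0(u)$ over patterns with $p_0(u)>0$. There are finitely many patterns, so $M_k\to1$ almost surely by the law of large numbers.

**Proposition 2.** *Under $(*)$, for each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every $k$ and every $D$ that $p_0$ can generate,*

$$
\Pi(H\ge\varepsilon\mid D)\le C\,\big[(1-\varepsilon)M_k^2\big]^k .
$$

*In particular, the left side tends to $0$ whenever $M_k\to1$.*

The proof is again in the Appendix. Concentration of the posterior on a finite sample space goes back to Freedman (1963), and Diaconis and Freedman (1990) used entropy to obtain bounds valid for every sample. Like Schwartz (1965) and Steel (2013), we bound the numerator and denominator of Bayes' formula separately. Taking square roots of likelihood ratios is also a familiar device (van de Geer 1993; Walker and Hjort 2001). Here it reduces each bound to one line.

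### *3. Long edges attract the missing taxon*

**Theorem 3.** *Assume $(*)$, as holds under priors (i) and (ii). Let $T'$ be the tree obtained by attaching $x$ to an edge $e_x$ of $T_{-x}$. Then, as $k\to\infty$,*

$$
\Pi(T'\mid D)\longrightarrow\frac{\lambda(e_x)}{\sum_e\lambda(e)}
$$

*almost surely, and hence in probability. The sum is over the edges of $T_{-x}$.*

The Appendix derives this from the two propositions. Informally, $\Pi(T'\mid D)$ is the posterior average of the share of tree length belonging to $e_x$. For long sequences, nearly all the weight in this average lies on trees close to $\theta_0$.

Convergence in probability under (i) and (ii) is Theorem 4 of Sanderson et al. (2014). Dividing the limits for two placements gives their Theorem 5. Since the limits sum to one, all trees that disagree with $T$ on $Y$ have posterior probability tending to zero. Consistency for the pruned topology is thus a consequence of the argument.

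## DISCUSSION

The simplification comes from the order of the steps. Two placements of $x$ have marginal likelihoods of the same order of magnitude, and the original proof compares them through a local analysis of each integral. Proposition 1 makes that comparison exactly. Afterwards we need only compare trees that fit the data with trees that do not, and their likelihoods differ by an exponential factor. Fixed neighborhoods suffice for this, and neither very long edges nor incorrect topologies need separate treatment.

Sanderson et al. (2014) word condition (i) for rooted trees in their main text, although their proof treats trees as unrooted. The conclusion has to concern unrooted trees, since moving a root along an edge changes two edge lengths without changing the distribution of the data. Either reading of the *prior* is covered by Theorem 3. If (i) and (ii) are imposed on rooted trees, integrating over the position of the root gives an unrooted tree of length $y$ a density proportional to $y\exp(-y/\mu)$, which satisfies $(*)$.

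The substitution model enters only through three properties: $p_\theta$ depends only on the pruned tree, it is continuous in $l$, and it satisfies Equation (1). These persist if each site has its own rate $r$, drawn independently from a fixed distribution not concentrated at zero, because the average of $\varphi(rt)$ over $r$ is still strictly decreasing in $t$. Theorem 3 therefore holds for such models too, with the same proof.

Finally, condition $(*)$ shows that the attraction to long edges is not peculiar to the exponential distribution. It persists if the mean $\mu$ is given its own prior, for example, since the resulting density still depends on total length alone.

## APPENDIX: PROOFS OF PROPOSITIONS 1 AND 2 AND THEOREM 3

### *Proof of Proposition 1*

A tree on $X$ with edge lengths is specified by its pruned tree $\theta=(S,l)$, the edge $e$ to which $x$ attaches, the distance $s\in(0,l(e))$ of the attachment point from a designated end of $e$, and the length $t>0$ of the pendant edge of $x$. The two parts of $e$ have lengths $s$ and $l(e)-s$, so this change of variables has Jacobian $1$. Integrating out $s$ and $t$, the prior density of $(\theta,e)$ is

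$$
l(e)\int_0^\infty g(L+t)\,dt .
$$

This is positive, and the integral does not depend on $e$. Hence $\theta$ has positive density, and $\Pi(e\mid\theta)=l(e)/L$. The likelihood depends on $\theta$ alone, so further conditioning on $D$ changes nothing. $\square$

### *Proof of Proposition 2*

Let $R(\theta)=\prod_{i=1}^k p_\theta(u_i)/p_0(u_i)$. By the inequality of arithmetic and geometric means,

$$
R(\theta)^{1/(2k)}\le\frac1k\sum_{i=1}^k\sqrt{\frac{p_\theta(u_i)}{p_0(u_i)}}
=\sum_{u:\,p_0(u)>0}\frac{f_k(u)}{p_0(u)}\sqrt{p_\theta(u)\,p_0(u)}\le M_k\big(1-H(\theta)\big).
$$

In the other direction, $R(\theta)\ge(1-\varepsilon)^k$ on the set

$$
U=\{\theta:\ p_\theta(u)\ge(1-\varepsilon)\,p_0(u)\text{ for all }u\}.
$$

By continuity, $U$ contains every $(T_{-x},l)$ with $l$ close enough to $\lambda$, so $\Pi(U)>0$ by Proposition 1. Bayes' formula now gives

$$
\Pi(H\ge\varepsilon\mid D)=\frac{\int_{H\ge\varepsilon}R\,d\Pi}{\int R\,d\Pi}
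\le\frac{\big[M_k(1-\varepsilon)\big]^{2k}}{(1-\varepsilon)^k\,\Pi(U)},
$$

which is the required bound with $C=1/\Pi(U)$. $\square$

### *Proof of Theorem 3*

Put $h(\theta)=l(e_x)/L$ if $S=T_{-x}$ and $L>0$, and $h(\theta)=0$ otherwise. Then $0\le h\le1$, the claimed limit is $h(\theta_0)$, and Proposition 1 gives

$$
\Pi(T'\mid D)=\mathbb E[\,h(\theta)\mid D\,]. \tag{3}
$$

Consider any sequence $\theta_j=(S_j,l_j)$, $j\ge1$, with $H(\theta_j)\to0$, that is, with $p_{\theta_j}\to p_0$. By (1) and the strict monotonicity of $\varphi$, the path lengths between leaves of $\theta_j$ converge to those of $\theta_0$. By (2), $w_{\theta_j}(A|B)\to w_{\theta_0}(A|B)$ for every bipartition $A|B$.

The interior edges of $T_{-x}$ have positive length, so for large $j$ their splits all occur in $S_j$. Binary trees on $Y$ have equally many interior edges, so $S_j=T_{-x}$ for large $j$. The convergence of $w_{\theta_j}$ then says that $l_j\to\lambda$, and hence $h(\theta_j)\to h(\theta_0)$.

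Thus for each $\eta>0$ there is an $\varepsilon\in(0,1)$ such that $|h(\theta)-h(\theta_0)|\le\eta$ whenever $H(\theta)<\varepsilon$. By (3),

$$
\big|\Pi(T'\mid D)-h(\theta_0)\big|\le\eta+\Pi(H\ge\varepsilon\mid D).
$$

On the event $M_k\to1$, which has probability one, the last term tends to $0$ by Proposition 2. As $\eta$ is arbitrary, the theorem follows. $\square$

### *Proof of Equations (1) and (2)*

Equation (1) holds with $\varphi(t)=\sum_\alpha\pi_\alpha\exp(tQ)_{\alpha\alpha}$, and we must show that $\varphi$ is strictly decreasing. The argument is standard and is also used by Sanderson et al. (2014). By reversibility, conjugating $Q$ by $\operatorname{diag}(\sqrt{\pi_\alpha})$ gives a symmetric matrix, and this conjugation leaves the diagonal of $\exp(tQ)$ unchanged. Let $v_j$ be an orthonormal basis of eigenvectors of the symmetric matrix, with eigenvalues $-\rho_j$. Since $Q$ is a nonzero rate matrix, the $\rho_j$ are nonnegative and not all zero. Then

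$$
\varphi(t)=\sum_j\Big(\sum_\alpha\pi_\alpha v_j(\alpha)^2\Big)\exp(-\rho_jt),
$$

which is strictly decreasing because every coefficient is positive.

For (2), consider the paths from $a$ to $a'$ and from $b$ to $b'$. If they share a vertex, the triangle inequality through that vertex shows that the bracket in (2) is at most $0$. If they are disjoint, the bracket is twice the length of the path joining them. The right side of (2) is therefore the distance between the subtrees spanned by $A$ and by $B$.

These two subtrees contain every leaf. They also contain every interior vertex, because among three leaves chosen in its three directions, two lie on the same side of $A|B$. If the subtrees meet, their distance is $0$ and no edge has split $A|B$. If they do not meet, they are joined by a single edge, which has split $A|B$, and their distance is its length. $\square$
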